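# The cost of an incomplete period: computational limits of maximum likelihood for quasi-periodic Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a quasi-periodic Gaussian process with period $p$ and a general periodic kernel can be maximized in polynomial time when the data consist of complete periods. This paper shows that a few samples missing from the end of the last period change the worst-case complexity. Assume the Exponential Time Hypothesis, fix a number $k\ge2$ of complete periods, and let the data, the kernel eigenvalues and their reciprocals be polynomially bounded in $p$. Approximating the maximal log-likelihood within $p^{0.99}$ then takes polynomial time if the number of missing samples is bounded, and superpolynomial time if the number allowed tends to infinity, however slowly. With up to $\log^3p$ missing samples it requires time $p^{\Omega(\log p/\log\log p)}$. We give a deterministic global algorithm that takes time $p^{O(\log p\log\log p)}$ in this regime, and $p^{O(\log^2p)}$ for a last period of any length. Without the polynomial bounds, the problem is NP-hard.

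## 1 Introduction

Quasi-periodic Gaussian processes (QPGPs) describe signals whose pattern changes gradually from one period to the next. Li et al. [1] developed a fast likelihood method for one parametric kernel. Nigam, Srivastava, Marzbanrad and Burke [2] introduced a structural equation that allows an arbitrary periodic kernel. Their likelihood is cheap to evaluate, even when the record ends partway through a period. They identify non-convexity over periodic kernels as the obstacle to maximizing it. They therefore use a two-stage estimator, which fits an unstructured covariance matrix and imposes structure afterwards.

It is natural to ask whether a comparably fast method can find the maximum likelihood estimator (MLE) itself. Two classical facts suggest that it might. For complete periods, the optimal periodic kernel is explicit once the between-period correlation is fixed [3]. For an unstructured covariance and enough complete periods, the optimum is explicit even when the last period is incomplete [4]. When periodicity and incomplete data occur together, the standard tool is the EM algorithm [5], which is a local method. Global guarantees for linear and Toeplitz covariance models are known when the sample covariance is close to the model [6, 7]. We know of no earlier complexity lower bound for the QPGP likelihood.

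The closest hardness results concern polynomial reconstruction and Reed–Solomon decoding [8, 9, 10]. We borrow their idea of encoding a subset sum in the condition that an interpolating polynomial has low degree. Those results concern exact agreement over very large fields. Our main construction must work with a smooth loss, on a fixed Fourier grid, and with numbers of $O(\log p)$ bits.

Section 2 reviews the likelihood. Section 3 states the lower bounds, Section 4 presents the algorithm, and Section 5 concludes. All proofs are in the appendix. The contributions are:

- A quasi-polynomial lower bound under the Exponential Time Hypothesis, for polynomially bounded inputs with at most $\log^3p$ missing samples.
- A global algorithm that matches this bound in the same regime, up to a factor $(\log\log p)^2$ in the exponent.
- NP-hardness of the problem for unrestricted rational data.

## 2 Likelihood of a quasi-periodic Gaussian process

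**Definition 1 (Standard QPGP [2]).** Let $|\omega|<1$ and $K=(\kappa_p(s-t))_{0\le s,t<p}$, where $\kappa_p$ is a $p$-periodic covariance kernel. The successive periodic blocks satisfy $\mathbf Y_1\sim N(0,K/(1-\omega^2))$ and $\mathbf Y_{i+1}=\omega\mathbf Y_i+\mathbf Z_{i+1}$. The vectors $\mathbf Z_i\sim N(0,K)$ are independent of each other and of $\mathbf Y_1$.

For $j\in\mathbb Z_p$, write $\theta_j=2\pi j/p$, $\xi_j=\exp(\mathrm i\theta_j)$ and $\hat x_j=p^{-1/2}\sum_tx_t\xi_j^t$. The matrix $K$ is a symmetric circulant. A general nonsingular periodic kernel is therefore the same as a choice of eigenvalues $\lambda_j=\lambda_{-j}>0$.

We observe $n=kp+l$ samples, where $k\ge1$ and $0\le l<p$. They form complete blocks $\mathbf y_1,\dots,\mathbf y_k$ and a partial block $\mathbf y_{k+1}^{(l)}$. The superscript denotes the first $l$ entries. When $l\ge1$, the number of missing samples is $m=p-l$. Up to a constant, twice the negative log-likelihood [2, Appendix A] is

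$$
L(\omega,\lambda)=-p\log(1-\omega^2)+\sum_j\Big(k\log\lambda_j+\frac{S_j(\omega)}{\lambda_j}\Big)+\log\det K_l+\mathbf z^\top K_l^{-1}\mathbf z. \tag{1}
$$

Here $K_l$ is the leading $l\times l$ block of $K$, $\mathbf z=\mathbf y_{k+1}^{(l)}-\omega\mathbf y_k^{(l)}$, and

$$
S_j(\omega)=(1-\omega^2)|\hat y_{1,j}|^2+\sum_{i=2}^k|\hat y_{i,j}-\omega\hat y_{i-1,j}|^2 .
$$

**Definition 2.** Let $L^*$ be the infimum of $L$. For $\chi\ge1$, let $L^*_\chi$ be its infimum subject to $1/\chi\le\lambda_j\le\chi$ for all $j$. An *$\varepsilon$-MLE* is a parameter that obeys these bounds and has $L\le L^*_\chi+\varepsilon$.

When $l=0$, the optimal eigenvalues are $S_j(\omega)/k$. It remains to minimize $(\prod_jS_j(\omega))^k/(1-\omega^2)^p$. For rational data this is a univariate rational function with rational coefficients, so root isolation solves the problem in polynomial time. From now on $l\ge1$.

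## 3 Lower bounds for a partial periodic block

A *completion* of $\mathbf z\in\mathbb R^l$ is a vector $\mathbf x\in\mathbb R^p$ with $\mathbf x^{(l)}=\mathbf z$. Proposition 1 shows that maximizing the likelihood includes the task of choosing a good completion.

**Proposition 1.** *Let $k\ge2$, $\mathbf y_1=\mathbf u$ and $\mathbf y_2=\dots=\mathbf y_k=0$, and let the partial block be $\mathbf z$. Suppose that all $\hat u_j\neq0$. Put $\bar k=n/p$ and $c_0=n(1-\log\bar k)$. For a completion $\mathbf x$, put*

$$
t_j(\mathbf x)=|\hat u_j|^2+|\hat x_j|^2,\qquad E(\mathbf x)=\sum_j\log t_j(\mathbf x).
$$

*Then $L^*\ge\bar k\min_{\mathbf x}E(\mathbf x)+c_0$. If a completion has all $t_j(\mathbf x)/\bar k\in[1/\chi,\chi]$, then $L^*_\chi\le\bar kE(\mathbf x)+c_0+2m\log\chi$.*

Define the *size* $N$ of a 3-CNF formula as its number of variables plus twice its number of clauses. By the sparsification lemma [11], the Exponential Time Hypothesis (ETH) implies that, for some $c'>0$, no deterministic algorithm decides satisfiability in time $O(2^{c'N})$.

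**Theorem 1.** *Assume ETH, and fix $k\ge2$ and $\gamma\in(0,1)$. Consider data whose entries are multiples of $p^{-3}$ in $[-p,p]$, together with a bound $\chi\le p^\gamma$. The task is to output a number in*

$$
[\,L^*-p^{1-\gamma},\ L^*_\chi+p^{1-\gamma}\,].
$$

*There is $c=c(k,\gamma)>0$ such that no deterministic algorithm performs this task*

1. *in time $O(p^{\,c\,m_0^{1/3}})$ on all inputs with $m\le m_0$, where $m_0$ is any sufficiently large constant; or*
2. *in time $O(p^{\,c\log p/\log\log p})$ on all inputs with $m\le\log^3p$.*

The task is no harder than approximating either $L^*$ or $L^*_\chi$. Since $L$ can be evaluated in polynomial time, the bounds also apply to finding a $p^{1-\gamma}$-MLE. Part 1 rules out polynomial time on the inputs with $m\le m(p)$, for every function $m(p)\to\infty$.

The proof turns $E$ into a non-convex loss for polynomial regression. Narrow bands of frequencies force the polynomial to take values in prescribed lists. The other frequencies keep it bounded, so that nearby bands must make the same choice. Tiny perturbations of the lists then encode a vector sum problem. In part 2 the vectors have about $\log p/\log\log p$ coordinates, each of order $\log p$ bits.

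Theorem 2 treats data of unrestricted magnitude.

**Theorem 2.** *Fix $k\ge2$ and $C>0$. For rational data with a partial block and finite $L^*$, computing $L^*$ within $p^C$ is NP-hard under polynomial-time Turing reductions.*

## 4 Global estimation strategy

We now show that part 2 of Theorem 1 is nearly tight. Fix $\omega$, and define

$$
U=(p^{-1/2}\xi_j^t)_{j\in\mathbb Z_p,\,0\le t<l},\quad P=UU^*,\quad \Delta=\operatorname{diag}\Big(\frac1{2\chi\lambda_j-1}\Big),\quad \mathbf g=\sqrt{2\chi}\,U\mathbf z .
$$

Then $2\chi K_l=\mathrm{Id}+U^*\Delta^{-1}U$. The determinant lemma and the Woodbury identity give

$$
L=\text{const}+\sum_j\varphi_j(\lambda_j)+\Psi(\Delta+P,\mathbf g), \tag{2}
$$

where the constant does not depend on $\lambda$, and

$$
\varphi_j(t)=k\log t+S_j(\omega)/t+\log(2\chi t-1),\qquad \Psi(A,\mathbf g)=\log\det A-\mathbf g^*A^{-1}\mathbf g .
$$

We choose the eigenvalues in order of frequency. At step $r$ they have been chosen on $I=\{-r,\dots,r\}\subseteq\mathbb Z_p$. Let $J$ be the complement of $I$. For such a partial assignment, set

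$$
A=\Delta_I+P_{II},\qquad T=[\,-P_{JI}A^{-1},\ \mathrm{Id}_J\,].
$$

Its *cost* is $\sum_{j\in I}\varphi_j(\lambda_j)+\Psi(A,\mathbf g_I)$. With $Z=\operatorname{diag}(\xi_j)$, $\mathbf a=p^{-1/2}\mathbf 1$ and $\mathbf b=Z^l\mathbf a$, its *signature* is

$$
(T\mathbf a,\ T\mathbf b,\ TZ^*\mathbf a,\ TZ^*\mathbf b,\ TP\mathbf 1_J,\ T\mathbf g).
$$

Algorithm 1 keeps only the cheapest of any assignments with nearly equal signatures. This is the classical trimming of a dynamic program [12]. Its efficiency here rests on two further known ideas. Schur complements preserve displacement structure [13], and Cauchy kernels on separated sets have low numerical rank [14].

> **Algorithm 1: Global estimation of $\omega$ and $\kappa_p$**
>
> **Input:** data $\mathbf y$, period $p$, $\chi\ge1$ and $\varepsilon\in(0,1]$.
>
> Set $Q=\lceil n\chi(2+\|\mathbf y\|_\infty)/\varepsilon\rceil$ and $\tau=Q^{-c_1}$, where $c_1$ is a large absolute integer constant.
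>
> For each multiple $\omega$ of $\tau$ in $(-1,1)$, start from the empty assignment. For $r=0,\dots,\lfloor p/2\rfloor$:
>
> 1. Extend each assignment kept at the previous step by every value of $\lambda_r=\lambda_{-r}$ in a grid of mesh $\tau$ in $[1/\chi,\chi]$.
> 2. Compute all costs and signatures within $\tau/10$.
> 3. Scan the candidates by increasing computed cost. Keep a candidate if its computed signature is at Euclidean distance more than $\tau$ from those already kept at this step.
>
> **Output:** the surviving pair $(\omega,\lambda)$ with the smallest value of $L$, evaluated within $\tau$.

**Theorem 3.** *Let $k\ge1$ and $\mu=\min(l,p-l)\ge1$. On rational input, Algorithm 1 returns an $\varepsilon$-MLE. Up to a factor polynomial in the input length, its running time is*

$$
Q^{\,O(\min\{\mu,\ \log Q\,\log(2\mu)\})}.
$$

For fixed $k\ge2$ and $Q\le p^{O(1)}$, the two bounds compare as follows.

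| Missing samples | Lower bound under ETH | Algorithm 1 |
|---|---|---|
| at most a large constant $m_0$ | $p^{\Omega(m_0^{1/3})}$ | $p^{O(m_0)}$ |
| at most $\log^3p$ | $p^{\Omega(\log p/\log\log p)}$ | $p^{O(\log p\log\log p)}$ |
| any number | $p^{\Omega(\log p/\log\log p)}$ | $p^{O(\log^2p)}$ |

In particular, under ETH the polynomially bounded problem is neither solvable in polynomial time nor NP-hard.

## 5 Conclusion

The structural equation of [2] makes the QPGP likelihood cheap to evaluate. Under ETH, no polynomial-time method can also maximize it over general periodic kernels for all records that end inside a period. For polynomially bounded inputs with a fixed $k\ge2$ and at most $\log^3p$ missing samples, the complexity is $\exp((\log p)^{2+o(1)})$.

These are worst-case results, and they do not show that typical samples from the model are hard. Algorithm 1 is meant to locate the complexity and is not proposed for practical use. The gaps in the first and last rows of the table remain open.

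## Appendix: Proofs of theoretical results

For a polynomial $f$, let $\|f\|$ be its maximum modulus on $[-1,1]$. Bernstein's inequality states that $\theta\mapsto f(\cos\theta)$ has Lipschitz constant at most $\deg(f)\|f\|$. The Chebyshev polynomial $T_D$ satisfies $\|T_D'\|=D^2$.

### A.1 Proof of Proposition 1

For these data $S_j(\omega)=|\hat u_j|^2$, and $\mathbf z$ does not depend on $\omega$. Hence $\omega=0$ is optimal. Since $\mathbf z^\top K_l^{-1}\mathbf z$ is the minimum of $\mathbf x^\top K^{-1}\mathbf x$ over completions,

$$
L(0,\lambda)=\min_{\mathbf x}\sum_j\Big(k\log\lambda_j+\frac{t_j(\mathbf x)}{\lambda_j}\Big)+\log\det K_l. \tag{3}
$$

The prediction variances $\sigma_t^2=\det K_t/\det K_{t-1}$ are nonincreasing by stationarity. They lie between the extreme eigenvalues of $K$. Therefore

$$
0\le\log\det K_l-\frac lp\log\det K=\frac mp\log\det K-\sum_{t=l+1}^p\log\sigma_t^2 .
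$$

The right side is at most $2m\log\chi$ when all $\lambda_j\in[1/\chi,\chi]$. Finally, $\bar k\log\lambda+t/\lambda$ has minimum $\bar k(\log t+1-\log\bar k)$, attained at $\lambda=t/\bar k$. Both claims follow. ∎

### A.2 Proof of Theorem 1

Take a formula of size $N$ and an integer $q\ge1$, to be chosen at the end. Set

$$
D=q^2,\quad d=2q+2,\quad M=Dd,\quad h=M-q-1,\quad R=\max\{2^{\lceil N/D\rceil},M,k+1,1000\},
$$

$$
\eta=R^{-17},\quad\delta=R^{-23d},\quad\chi=\delta^{-7},\quad p=\chi^{\lceil1/\gamma\rceil},\quad m=2h+1\le8q^3 .
$$

**Step 1: a vector sum problem.** We use a standard grouping argument (compare [15]). A clause holds exactly when its three literals and two new slack bits can sum to 3. This gives at most $N$ linear equations in $N$ binary unknowns, with residuals in $[-3,2]$.

Split the equations into $q$ groups of size at most $\lceil N/q\rceil$, and combine each group with weights $1,4,16,\dots$. A combination vanishes only if all its residuals do. Split the unknowns into $D$ groups of size at most $\lceil N/D\rceil$. List each group's assignments, with repetitions, as $R$ choices, and absorb the constant terms in the first group.

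We obtain vectors $v_{i,r}\in\mathbb Z^q$, for $i\le D$ and $r\le R$, with $\|v_{i,r}\|_1\le3qR^{2q}\le R^d$. The formula is satisfiable exactly when

$$
\sum_{i=1}^Dv_{i,r_i}=0\quad\text{for some }r_1,\dots,r_D. \tag{4}
$$

**Step 2: lists and losses.** Let $c_1,\dots,c_R$ be the zeros of $T_R$. They are at least $4R^{-2}$ apart, and $R\le|T_R'(c_r)|\le R^2$.

Lemma 1 below provides $M$ angles in $[\eta,\pi-\eta]$, at least $2\eta$ apart. We call their cosines *nodes*. It also gives each node $x$ a list $B_x=\{b_1,\dots,b_R\}$ with $|b_r-c_r|\le R^{-4}$. These have two properties, in which $f$ denotes a real polynomial of degree at most $h$.

- **(Y)** If (4) holds, some $f$ with $\|f\|\le R$ has $f(x)\in B_x$ at every node.
- **(N)** If (4) fails, every $f$ with $\|f\|\le R^{12}$ has $\operatorname{dist}(f(x),B_x)\ge\delta$ at some node.

Put $V_0=\log(4^{1-R}R^{-8})<0$. Lemma 2 below provides $w_{x,r}\in[-2,2]$ and $s_{x,r}\in[R^{-14},1]$ such that

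$$
V_x(t):=\sum_{r=1}^R\log\big(s_{x,r}+(t-w_{x,r})^2\big)-V_0\ \ge\ \log\big(1+\operatorname{dist}(t,B_x)^2\big) \tag{5}
$$

for all real $t$, with $V_x=0$ on $B_x$.

**Step 3: the data.** Let $n_0=\lceil\delta^3p/R\rceil$ and $\nu=n_0R/p\in[\delta^3,2\delta^3]$. To each node assign the $n_0R$ Fourier angles $\theta_j$ nearest to its angle. They lie within $2\pi\nu<\eta$ of it, so these bands are disjoint and contained in $(0,\pi)$.

For each $r$, set $(s_j,w_j)=(s_{x,r},w_{x,r})$ on $n_0$ frequencies in the band of $x$, and on their negatives. On all remaining frequencies, called the *background*, set $(s_j,w_j)=(\nu^{-2},0)$.

A cyclic shift of time does not change Fourier moduli, so label the missing positions $-h,\dots,h$. Define real vectors by $\hat u_j=\sqrt{s_j}$ and $\hat x^0_j=-w_j$. Let $\mathbf z$ be the observed part of $\mathbf x^0$, and form the data of Proposition 1.

The completions of $\mathbf z$ have $\hat x_j=X(\theta_j)-w_j$, where $X(\theta)=\sum_{|t|\le h}\alpha_te^{\mathrm it\theta}$ has arbitrary real coefficients. The real part of $X$ is $f(\cos\theta)$ for a real polynomial $f$ of degree at most $h$. Every such $f$ occurs with $\operatorname{Im}X=0$, and an imaginary part can only increase $E$. It therefore suffices to study

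$$
E(f)=\sum_j\log\big(s_j+(f(\cos\theta_j)-w_j)^2\big).
$$

**Step 4: the gap.** Put $E_0=(p-2M\nu p)\log\nu^{-2}+2Mn_0V_0$, and write $(E(f)-E_0)/p=\mathcal B+\mathcal G$. The background contributes

$$
\mathcal B=\frac1p\sum_{j\text{ in background}}\log\big(1+\nu^2f(\cos\theta_j)^2\big)\ge0,
$$

and $\mathcal G$ is the contribution of the bands.

There are at most $2R\nu p$ band terms, and each is $R^7$-Lipschitz in $f(\cos\theta_j)$. By Bernstein's inequality, $f(\cos\theta_j)$ is within $2\pi\nu R\|f\|$ of the value at its node. Each band term is also at least $-14\log R$. Hence

$$
\Big|\mathcal G-\frac{2\nu}R\sum_xV_x(f(x))\Big|\le R^{10}\nu^2\|f\|,\qquad \mathcal G\ge-R^2\nu. \tag{6}
$$

Bernstein's inequality also gives $|f(\cos\theta)|\ge\|f\|/2$ on an arc of length $1/R$. This arc contains at least $p/(2\pi R)-1-2R\nu p\ge p/(8R)$ background frequencies. Thus

$$
\mathcal B\ge\frac1{8R}\log\big(1+\nu^2\|f\|^2/4\big). \tag{7}
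$$

If the formula is satisfiable, the polynomial in (Y) has

$$
\mathcal B+\mathcal G\le R^2\nu^2+R^{11}\nu^2\le2R^{11}\nu^2.
$$

If it is unsatisfiable, there are three cases.

- For $\|f\|\le R^{12}$, (N), (5) and (6) give $\mathcal B+\mathcal G\ge\nu\delta^2/R-R^{22}\nu^2$.
- For $R^{12}<\|f\|\le1/\nu$, (6) and (7) give $\mathcal B+\mathcal G\ge\nu^2\|f\|\big(\|f\|/(64R)-R^{10}\big)$.
- For $\|f\|>1/\nu$, they give $\mathcal B+\mathcal G\ge1/(40R)-R^2\nu$.

Each of these bounds is at least $R^{12}\nu^2$, because $R\ge1000$, $\nu\le2\delta^3$ and $\delta\le R^{-92}$.

**Step 5: rounding and running time.** Round $\mathbf u$ and $\mathbf z$ to multiples of $p^{-3}$, with error at most $p^{-3}$ per entry. The entries lie in $[-p,p]$ by Parseval's identity. For any fixed values of the missing entries, $\sqrt{t_j}\ge R^{-7}$ changes by at most $2p^{-5/2}$. So $E$ changes by at most 1. The rounded data can be computed in time $p^{O(1)}$, since the construction uses only elementary functions and polynomial root approximation [16].

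The completion from (Y) has $R^{-16}\le t_j/\bar k\le2\delta^{-6}$, so the upper bound in Proposition 1 applies. Also $2m\log\chi\le R^4$ and $\nu^2p\ge p/\chi\ge p^{1-\gamma}$. With $L_0=\bar kE_0+c_0$, we obtain

$$
\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ L^*_\chi\le L_0+3\bar kR^{11}\nu^2p,\\
\text{unsatisfiable}&\ \Longrightarrow\ L^*\ge L_0+\bar k(R^{12}-1)\nu^2p .
\end{aligned}
$$

Any valid output therefore decides satisfiability. Moreover,

$$
\log p=O_{k,\gamma}\big(N/q+q\log(2q)\big).
$$

For part 1, take $q=\lfloor m_0^{1/3}/2\rfloor$, so that $m\le m_0$. The supposed algorithm would decide satisfiability in time $O(2^{C(c+1/q)N})$, with $C=C(k,\gamma)$. This contradicts ETH for small $c$ and large $m_0$.

For part 2, take $q=\lceil\sqrt{N/\log N}\rceil$. Then $\log p=\Theta(\sqrt{N\log N})$, $m\le\log^3p$ and $\log^2p/\log\log p=\Theta(N)$. A small $c$ again contradicts ETH. ∎

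**Lemma 1.** *Nodes and lists with the properties stated in Step 2 exist, and are given by the formulas below.*

*Proof.* For $i\le D$ and $a\le d$, put

$$
\vartheta_i=\frac{(2i-1)\pi}{2D},\qquad o_a=(2a-d-1)\eta,\qquad x_{ia}=\cos(\vartheta_i+o_a).
$$

The nodes with a given $i$ form *cluster* $i$. We have $T_D(x_{ia})=(-1)^i\sin(Do_a)$, and the offsets $o_a$ are symmetric about zero. Hence the nodes are exactly the zeros of

$$
W(x)=\prod_{a=1}^d\big(T_D(x)-\sin(Do_a)\big).
$$

At a node, $|T_D'|\ge1/2$. The numbers $\sin(Do_a)$ are at least $\eta$ apart. Thus $|W'|\ge\eta^d=R^{-17d}$ at every node.

For $\deg g<M$, let $\sigma(g)\in\mathbb R^q$ list the coefficients of $x^{-1},\dots,x^{-q}$ in the expansion of $g/W$ at infinity. Then $\deg g\le h$ exactly when $\sigma(g)=0$. By partial fractions,

$$
\sigma_t(g)=\sum_{\text{nodes }x}\frac{g(x)x^{t-1}}{W'(x)}. \tag{8}
$$

We construct two kinds of polynomial that vanish at all nodes outside cluster $i$. First let

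$$
F(t)=\frac{\sin Dt}{2D\sin(t/2)}=\frac1D\sum_{b=1}^D\cos\big((b-\tfrac12)t\big),\qquad\Phi(\theta)=\prod_{a=1}^dF(\theta-o_a).
$$

Since $d$ is even and the offsets are symmetric, $\Phi$ is an even trigonometric polynomial. Its degree is at most $d(D-\frac12)=h$, and $|\Phi|\le1$. Define $\phi_i$ by

$$
\phi_i(\cos\theta)=\Phi(\theta-\vartheta_i)+\Phi(\theta+\vartheta_i).
$$

Then $\sigma(\phi_i)=0$ and $\|\phi_i\|\le2$. We have $F(b\pi/D)=0$ for integers $0<|b|<2D$. So $\phi_i$ vanishes on the other clusters, and

$$
1\ge\phi_i(x_{ia})=\Phi(o_a)\ge1-2dM^2\eta^2\ge1-R^{-5}.
$$

Next let $W_i=\prod_a(x-x_{ia})$. Let $\psi_{i,r}$ be $W/W_i$ times the polynomial part of $W_i(x)\sum_{t=1}^q(v_{i,r})_tx^{-t}$. It has degree less than $M$, vanishes on the other clusters, and satisfies $\sigma(\psi_{i,r})=v_{i,r}$. The polynomial $W/W_i$ is a product of $d$ difference quotients of $T_D$. The absolute values of the coefficients of $W_i$ sum to at most $2^d$. Hence

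$$
\|\psi_{i,r}\|\le D^{2d}2^dR^d\le R^{3d}.
$$

Set $g_{i,r}=c_r\phi_i+R^{-5d}\psi_{i,r}$, and give the node $x_{ia}$ the list $b_r=g_{i,r}(x_{ia})$. Then $|b_r-c_r|\le R^{-4}$ and $\|g_{i,r}\|\le3$. For any labels $r_1,\dots,r_D$, the polynomial $g=\sum_ig_{i,r_i}$ takes a listed value at every node, and

$$
\|g\|\le3D\le R,\qquad\sigma(g)=R^{-5d}\sum_iv_{i,r_i}.
$$

This proves (Y).

For (N), suppose that $\deg f\le h$, $\|f\|\le R^{12}$, and $f$ is within $\delta$ of a listed value at every node. By Bernstein's inequality, $f$ varies by at most $2d\eta R^{13}\le R^{-2}$ on a cluster. A value within $\delta$ of $b_r$ is within $R^{-2}$ of $c_r$. The $c_r$ are at least $4R^{-2}$ apart, so all nodes of cluster $i$ use the same label $r_i$.

The corresponding $g$ has $|g-f|\le\delta$ at every node. By (8), each coordinate of $\sigma(g)=\sigma(g-f)$ has modulus at most $M\delta R^{17d}\le R^{1-6d}$. The integer vector $\sum_iv_{i,r_i}$ therefore has entries of modulus less than 1, so (4) holds. ∎

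**Lemma 2.** *Let $R\ge1000$, and let $B=\{b_1,\dots,b_R\}\subset\mathbb R$ satisfy $|b_r-c_r|\le R^{-4}$. There are $w_r\in[-2,2]$ and $s_r\in[R^{-14},1]$ for which (5) holds, with $V=0$ on $B$.*

*Proof.* Let $\Pi(z)=2^{R-1}\prod_r(z-b_r)$. Each ratio $(b_r-b_{r'})/(c_r-c_{r'})$ is within $R^{-2}/2$ of 1. Comparison with $T_R$ gives $R/2\le|\Pi'(b_r)|\le2R^2$. The partial fraction expansion of $1/\Pi$ then yields

$$
|\Pi(z)|\ge\tfrac12\operatorname{dist}(z,B)\qquad(z\in\mathbb C). \tag{9}
$$

Let $z_1,\dots,z_R$ be the roots of $\Pi(z)=\mathrm iR^{-4}$. Put $w_r=\operatorname{Re}z_r$ and $s_r=(\operatorname{Im}z_r)^2$. For real $t$,

$$
\prod_r\big(s_r+(t-w_r)^2\big)=4^{1-R}\big(\Pi(t)^2+R^{-8}\big).
$$

Thus $V(t)=\log(1+R^8\Pi(t)^2)$. This vanishes on $B$, and it satisfies (5) by (9).

By (9), each root $z$ is within $2R^{-4}$ of some $b_r$. Hence $|\operatorname{Re}z|\le2$ and $|\operatorname{Im}z|\le1$. Write $\Pi(z)=\Pi'(b_r)(z-b_r)\rho$. The number $\rho$ is a product of $R-1$ factors, each within $R^{-2}$ of 1, so $|\rho-1|\le0.01$. It follows that

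$$
|\operatorname{Im}z|=\frac{R^{-4}\operatorname{Re}(1/\rho)}{|\Pi'(b_r)|}\ge R^{-7}.\qquad∎
$$

### A.3 Proof of Theorem 2

Let $G$ be a graph whose vertices and edges have distinct labels in $\{1,\dots,N\}$. Replace each edge $e=vv'$ by a path $v,e',e'',v'$. The resulting graph $G'$ has independence number $\alpha(G')=\alpha(G)+|E(G)|$ [17]. It suffices to compute $\alpha(G')$.

**Step 1: zero sums of roots of unity.** Choose primes $p_3>2N$, $p_2>4Np_3$ and $p_1>4Np_2$ of polynomial size, and let $p=p_1p_2p_3$. Identify $(a,b,c)\in\mathbb Z_{p_1}\times\mathbb Z_{p_2}\times\mathbb Z_{p_3}$ with $\exp(2\pi\mathrm i(a/p_1+b/p_2+c/p_3))$. Represent the vertices of $G'$ by the lines

$$
v\mapsto(*,v,v),\qquad e'\mapsto(e,*,v),\qquad e''\mapsto(e,v',*),
$$

where $*$ is a free coordinate. Include their complex conjugates as well. There are at most $4N$ lines, each sums to zero, and their intersection graph is two disjoint copies of $G'$. Let $\mathcal A$ be their union.

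Every zero-sum set $\Gamma\subseteq\mathcal A$ is a disjoint union of these lines. To see this, note that no point of $\mathcal A$ has two zero coordinates. The roots with no zero coordinate are the primitive ones, and they are linearly independent over $\mathbb Q$ because $p$ is squarefree. Expressing the sum in this basis gives

$$
1_\Gamma(a,b,c)=1_\Gamma(0,b,c)+1_\Gamma(a,0,c)+1_\Gamma(a,b,0)
$$

when $a,b,c$ are nonzero. The identity is immediate otherwise. Thus $1_\Gamma$ is a sum of indicators of our lines, as claimed.

For nonnegative integers with $1\le n_1+n_2+n_3\le2N$, put $r=2\sum_ip_in_i<p/2$. There are two cases of interest.

- **(Y′)** If $G'$ has an independent set with $n_i$ lines in direction $i$, then $\mathcal A$ has a conjugation-invariant zero-sum subset of size $r$.
- **(N′)** If $n_1+n_2+n_3>\alpha(G')$, then $\mathcal A$ has no zero-sum subset of size $r$. Indeed, the separation of the primes would force such a subset to contain exactly $2n_i$ lines in direction $i$.

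Distinguishing these cases for all triples determines $\alpha(G')$.

**Step 2: the data.** Take $m=r-1$, and take $H\ge1$ such that $\sqrt pH$ is an integer. Use the data of Proposition 1 with $\mathbf z=(0,\sqrt pH,0,\dots,0)$. Choose a rational $\mathbf u$ with $|\hat u_j|\in[1,2]$ for $\xi_j\in\mathcal A$, and $|\hat u_j|\in[H,2H]$ otherwise. Then $L^*$ is finite. The completions have $|\hat x_j|=H|X(\xi_j)|$, where $X$ ranges over real polynomials of the form

$$
X(\xi)=\xi^r+(\text{terms of degree at most }r-2).
$$

The link between such polynomials and subset sums is the one used in Reed–Solomon decoding [9, 10].

In case (Y′), let $X$ have the zero-sum set as its roots, so that $|X(\xi_j)|\le2^p$. Take $\lambda_j=1$ on this set and $\lambda_j=4^pH^2$ on the other $l-1$ frequencies. Then $K\succeq\mathrm{Id}$, so $\det K_l\le\det K$. By (3),

$$
L^*\le(k+1)(l-1)\log H^2+O(p^2).
$$

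In case (N′), consider any completion and any $r$-subset $\Gamma\subseteq\mathcal A$. Its sum is a nonzero algebraic integer with fewer than $p$ conjugates, each of modulus at most $p$. The divided difference formula gives

$$
p^{-p}\le\Big|\sum_{\xi\in\Gamma}\xi\Big|=\Big|\sum_{\xi\in\Gamma}\frac{X(\xi)}{\prod_{\xi'\in\Gamma\setminus\{\xi\}}(\xi-\xi')}\Big|\le p^p\max_\Gamma|X|.
$$

Hence $t_j\ge H^2p^{-4p}$ on some set $S$ of $l$ frequencies. Also $t_j\ge1$ everywhere. The Cauchy–Binet and Vandermonde formulas give $\det K_l\ge p^{-p^2}\prod_{j\in S}\lambda_j$. Substituting in (3) and minimizing over each $\lambda_j$ separately yields

$$
L^*\ge(k+1)\,l\log H^2-O(p^2\log p).
$$

With $\log H$ of order $p^{C+3}$, the data have polynomial length, and the two cases differ by more than $2p^C$ for large $p$. ∎

### A.4 Proof of Theorem 3

In the accuracy analysis, the exponents in $Q^{O(1)}$ do not depend on $c_1$. Under the eigenvalue bounds, $L+p\log(1-\omega^2)$ is $Q^{O(1)}$-Lipschitz in $(\omega,\lambda)$. Rounding $\omega$ towards zero does not increase $-p\log(1-\omega^2)$. Restricting to the grids therefore costs at most $Q^{O(1)}\tau$.

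**Accuracy of trimming.** Fix $\omega$ and a step $r$. Let $C=P_{JJ}-P_{JI}A^{-1}P_{IJ}\succeq0$. Block elimination in (2) gives

$$
L=\text{const}+\text{cost}+\sum_{j\in J}\varphi_j(\lambda_j)+\Psi(\Delta_J+C,\,T\mathbf g). \tag{10}
$$

We show that the signature determines $C$ stably. Since $P=\sum_{t<l}Z^t\mathbf a\mathbf a^*Z^{-t}$,

$$
PZ-ZP=\mathbf a(Z^*\mathbf a)^*-\mathbf b(Z^*\mathbf b)^*.
$$

The matrix $\tilde P=P+(\Delta_I\oplus0)$ has the same commutator with $Z$, and $T\tilde P=[0,C]$. Multiplying the commutator by $T$ and $T^*$ gives

$$
CZ_J-Z_JC=(T\mathbf a)(TZ^*\mathbf a)^*-(T\mathbf b)(TZ^*\mathbf b)^*.
$$

Each off-diagonal entry of $C$ is obtained from this by dividing by $\xi_{j'}-\xi_j$, which has modulus at least $4/p$. The row sums $C\mathbf 1=TP\mathbf 1_J$ then determine the diagonal.

Both $A$ and $\Delta_J+C$ are at least $\mathrm{Id}/(2\chi^2)$, and all signatures have norm $Q^{O(1)}$. Consequently, if two signatures are within $2\tau$, the last terms of (10) differ by at most $Q^{O(1)}\tau$ for every common continuation.

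Each discarded candidate has a kept candidate with such a signature and with cost at most $\tau$ larger. So each step increases the best attainable value by at most $Q^{O(1)}\tau$. There are at most $p$ steps, and a large $c_1$ makes the total error at most $\varepsilon$.

**Number of kept assignments.** Each of the six signature vectors has the form $\mathbf v_J-P_{JI}A^{-1}\mathbf v_I$. Here $\mathbf v$ does not depend on the assignment, and $\|A^{-1}\mathbf v_I\|\le Q^{O(1)}$. By Lemma 3 below, every signature is within $\tau/10$ of a ball of radius $Q^{O(1)}$ in a fixed affine space of real dimension $O(\rho)$, where

$$
\rho=\min\{\mu,\log Q\log(2\mu)\}.
$$

Kept signatures are at least $0.8\tau$ apart. A volume comparison bounds their number by $Q^{O(\rho)}$.

All matrices that are inverted have condition number $Q^{O(1)}$. Each cost and signature can thus be computed from scratch, to the required accuracy, in polynomial time. The grids have $Q^{O(1)}$ points, which gives the stated running time. ∎

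**Lemma 3.** *For each constant $c_2>0$, the matrix $P_{JI}$ is within $Q^{-c_2}$ in operator norm of a matrix of rank $O(\min\{\mu,\log Q\log(2\mu)\})$.*

Bounds of this form are known for prolate matrices [18]. We give a direct proof of the version needed here.

*Proof.* We have $P_{JI}=-(\mathrm{Id}-P)_{JI}$. Up to conjugation by $Z^l$, the matrix $\mathrm{Id}-P$ is $P$ with $p-l$ in place of $l$. We may therefore assume $l=\mu$, and then the rank is at most $\mu$.

The angles of $I$ lie in $[-\beta,\beta]$, where $\beta=2\pi r/p$, and those of $J$ lie outside this arc. Call $\beta-|\theta|$ the depth of $\theta$. Divide each half of the arc into one piece of depths $[0,1/\mu)$ and pieces of depths $[s,3s/2)$, with $s=(3/2)^i/\mu$. There are $O(\log2\mu)$ pieces. Consider the columns $j'$ in a piece with midpoint $\theta_*$, and put $\xi_*=e^{\mathrm i\theta_*}$.

For a piece of the first kind, write

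$$
P_{jj'}=\frac1p\sum_{t<\mu}e^{\mathrm it(\theta_j-\theta_*)}e^{-\mathrm it(\theta_{j'}-\theta_*)}.
$$

Keeping $b$ Taylor terms of the last exponential gives rank at most $b$ and entrywise error at most $1/b!$.

For a piece of the second kind, write

$$
P_{jj'}=\frac{\xi_{j'}-\xi_j^\mu\xi_{j'}^{1-\mu}}{p(\xi_{j'}-\xi_j)}.
$$

Here $|\xi_{j'}-\xi_*|\le s/4$ and $|\xi_j-\xi_*|\ge s/2$. Expand $1/(\xi_{j'}-\xi_j)$ in powers of $(\xi_{j'}-\xi_*)/(\xi_j-\xi_*)$. Keeping $b$ terms gives rank at most $2b$ and entrywise error at most $2^{-b}$.

Altogether the rank is $O(b\log2\mu)$, and the operator norm error is at most $2p\,2^{-b}$. A suitable $b=O(\log Q)$ completes the proof. ∎
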